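\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{The Possible Speeds and Exponents of Large Deviations\\ for Heavy-Tailed U-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which large deviation asymptotics a U-statistic can have when the speed is slower than the sample size. Suppose that $-\log\bP(|U_n-\theta|>t)\sim b_nR(t)$, where $b_n=o(n)$ and $R$ is positive and not constant. With no assumption on the kernel or on the distribution of the samples, we prove that $b_n$ is regularly varying with some index $a\in(0,1]$, that $R(t)\sim ct^{a/\rho_0}$ at zero, and that $R$ is regularly varying with index $a/\rho_\infty$ at infinity. The numbers $\rho_0\le\rho_\infty$ belong to $\{1,\frac32,2,\dots,m\}$, where $m$ is the order, and they are integers if the kernel is bounded below. Conversely, every regularly varying speed with $0<a<1$ occurs together with every such pair. The proof combines a two-sided moment estimate for arbitrary kernels with a study of the zeros of the moments, viewed as polynomials in the sample size.
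\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be iid with law $\mu$ on a standard Borel space. A real, measurable, symmetric function $h$ of $m$ variables defines the U-statistic
\[
U_n=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m}).
\]
When $h$ has a heavy tail, one looks for a speed $b_n=o(n)$ and a rate function $R$ such that
\begin{equation}\label{eq:ldp}
\lim_{n\to\infty}\frac{-\log\bP(|U_n-\theta|>t)}{b_n}=R(t).
\end{equation}

Bakhshizadeh \cite{Bak} obtained such limits for several common kernels, including $|x-y|$ and $(x-y)^2$. If the tail of one of these kernels is $e^{-u^a}$ with $a<1$, the numerator in \eqref{eq:ldp} is of order $(nt)^a$. The same work shows that the kernel $xy$, applied to symmetric Weibull samples of shape $a$, gives the order $(n\sqrt t)^a$ instead. Both answers have the form
\begin{equation}\label{eq:power}
-\log\bP(|U_n-\theta|>t)\asymp n^at^{a/\rho},
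\end{equation}
with $\rho=1$ and $\rho=2$. This suggests an inverse question. Can a kernel interpolate between the two? More generally, which speeds and rate functions can appear in \eqref{eq:ldp} at all?

A measurable kernel can be designed separately on each scale, so one might expect few restrictions. We show that there are strong ones. If $R$ is positive, finite and not constant, then the following hold for every $h$ and every $\mu$.
\begin{enumerate}
\item The speed $b_n$ is regularly varying, with an index $a\in(0,1]$.
\item The rate function is asymptotic to $ct^{a/\rho_0}$ at zero, and regularly varying with index $a/\rho_\infty$ at infinity.
\item The numbers $\rho_0\le\rho_\infty$ lie in $\{1,\frac32,2,\dots,m\}$. For kernels bounded below they lie in $\{1,2,\dots,m\}$.
\item If $\rho_0=\rho_\infty$, then $R$ is exactly a power function.
\end{enumerate}
For $a<1$, every speed and pair of exponents allowed by this list is realized by some kernel. In particular, exactly one value, $\rho=\frac32$, lies between the two examples above. No U-statistic of any order has tails $\exp(-(1+o(1))n^{1/2}t^{2/5})$.

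\subsection{Related works}

Large deviations of sums with stretched exponential tails go back to Nagaev \cite{Nag}. Gantert, Ramanan and Rembart \cite{GRR} treat weighted sums, and Gantert, Prochno and Tuchel \cite{GPT} treat sums of vectors, where several big jumps may be needed. These works, and \cite{Bak} for U-statistics, derive a limit from regularity assumptions on the tail. We go in the opposite direction.

The model for such a converse is Lamperti's theorem \cite{Lam}, by which the norming in a functional limit theorem must be regularly varying. A sum with one big jump depends on $n$ and $t$ through $nt$, which leads to a similar functional equation. For $m\ge2$ there is no single such variable, and $R$ need not be a power. We do not know of an earlier converse for U-statistics at speeds $o(n)$. The closest statement on the shape of $R$ is due to Nikitin and Ponikarov \cite{NP}. For bounded kernels, at speed $n$, they show that the rate function starts quadratically in the non-degenerate case and, under spectral conditions, linearly in the weakly degenerate case. Our result at $t=0$ is a heavy-tailed counterpart.

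Moment inequalities for U-statistics were proved by Gin\'e, Lata{\l}a and Zinn \cite{GLZ}, Adamczak \cite{Ada}, and Ritzwoller and Syrgkanis \cite{RS}. For a given heavy-tailed kernel, these bounds can exceed $\|U_n\|_p$ by a power of $p$. We work with $p\asymp b_n$, so we need upper and lower bounds whose ratio does not depend on $p$ or on $h$. We obtain them by tensorizing a consequence of Lata{\l}a's formula for iid sums \cite{Lat}.

Some of our other steps adapt familiar ideas. Lemma \ref{lem:tails}(b) combines the idea of Hoffmann-J{\o}rgensen's inequality \cite{HJ} with the deletion method \cite{JR}. Reading the regularity of a limit from the zeros of polynomials is the method of Yang and Lee \cite{YL}. Lemma \ref{lem:tauber} is a Tauberian statement of Kasahara's type \cite{Kas}.

\subsection{Some applications}

Bahadur efficiency is one of the motivations in \cite{Bak}. Suppose that \eqref{eq:ldp} holds under a null hypothesis, and that under an alternative $|U_n-\theta|$ converges to a continuity point $d>0$ of $R$. The p-value is then $\exp(-(1+o(1))b_nR(d))$. Our theorem shows that a non-constant slope $R(d)$ always has a local expansion $cd^{a/\rho_0}$ as $d\to0$. At a given speed, tests of order $m$ therefore have at most $2m-1$ different local exponents.

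The theorem also gives obstructions to representing a statistic as a U-statistic. A sequence with tails \eqref{eq:power} needs a kernel of order at least $\rho$. If $2\rho$ is not an integer, no kernel will do.

\section{Main results}

Section \ref{sec:finite} compares the U-statistics of one kernel at different sample sizes. Section \ref{sec:profiles} describes the possible limits of $\log\|U_n\|_p$ as a function of $\log n$. Section \ref{sec:ldp} states the main theorem, and Section \ref{sec:converse} its converse.

For a finite set $A$ of indices, $S(A)$ is the sum of $h$ over the $m$-subsets of $A$, and $U(A)=S(A)/\binom{|A|}m$. We write $[n]=\{1,\dots,n\}$. For $N\ge n$, the variable $U_N$ is an average of copies of $U_n$, so $\|U_n\|_p$ is non-increasing in $n$. We will use Hoeffding's inequality \cite{Hoe}: if $h$ takes values in an interval of length $M$, then
\begin{equation}\label{eq:hoeffding}
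\bP(|U_n-\E h|>t)\le2\exp\big(-2\lfloor n/m\rfloor t^2/M^2\big).
\end{equation}
The positive constants $c,C$ may change from line to line.

\subsection{Finite sample bounds}\label{sec:finite}

The first lemma needs no integrability. Put $\pi_n(t)=\sup_{N\ge n}\bP(|U_N|>t)$.

\begin{lemma}\label{lem:tails}
There is $C_1=C_1(m)$ such that the following hold for $n\ge m$ and $t,\tau>0$.
\begin{enumerate}
\item[(a)] For $N\ge n$,
\[\bP\big(|U_n|>C_1(N/n)^mt\big)\le2^{m+1}\pi_N(t).\]
\item[(b)] For integers $r\ge1$ and $L\ge r\tau/t$,
\[\bP(|U_{Ln}|>C_1t)\le L^m\pi_n(\tau)+\big(L^m\pi_n(t)\big)^r.\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take disjoint sets $A,B_1,\dots,B_{m+1}$ with $|A|=n$ and $|B_i|=N$, and write $B_J=\bigcup_{i\in J}B_i$. Each $m$-set misses some $B_i$, so
\[\sum_{J\subset[m+1]}(-1)^{|J|}S(A\cup B_J)=0.\]
If $|U(A\cup B_J)|\le t$ for all $J\neq\emptyset$, this gives $|S(A)|\le2^{m+1}\binom{(m+2)N}mt$. A union bound proves (a).

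(b) Split $[Ln]$ into blocks $B_1,\dots,B_L$ of size $n$. For $I\subset[L]$ with $1\le|I|\le m$, let $D_I$ be the sum of $h$ over the $m$-sets that meet exactly the blocks in $I$. Then
\begin{equation}\label{eq:blocks}
S([Ln])=\sum_ID_I,\qquad D_I=\sum_{\emptyset\ne J\subset I}(-1)^{|I\setminus J|}S(B_J).
\end{equation}
There are at most $L^m$ sets $I$, and at most $L^{m-1}$ of them contain a given element. Call $J$ bad if $1\le|J|\le m$ and $|U(B_J)|>t$. Disjoint sets $J$ involve independent samples. Hence, outside an event of the probability stated in (b), all the $|U(B_J)|$ are at most $\tau$ and there are no $r$ disjoint bad sets.

In that case, the union of a maximal disjoint family of bad sets has at most $mr$ elements and meets every bad set. A set $I$ that avoids this union has no bad subset. Therefore
\[|S([Ln])|\le2^m\binom{mn}m\big(L^mt+mrL^{m-1}\tau\big)\le C_1\binom{Ln}mt.\qedhere\]
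\end{proof}

The next theorem is the source of the half-integers.

\begin{theorem}\label{thm:moments}
Let $p\ge2$, $h\in L^p$ and $n_0\ge\max(p,m)$. There are numbers $A_\rho\ge0$, indexed by $\rho\in\{0,\frac12,1,\dots,m\}$, such that for all $n_0\le n\le e^{p-2}n_0$,
\begin{equation}\label{eq:moments}
\max_\rho A_\rho\Big(\frac{n_0}n\Big)^\rho\le\|U_n\|_p\le
C_2\Big(2+\log\frac n{n_0}\Big)^m\max_\rho A_\rho\Big(\frac{n_0}n\Big)^\rho .
\end{equation}
Here $C_2$ depends only on $m$, $A_0\le|\E h|$, and $A_{1/2}\le\sqrt{p/n_0}\,\|h\|_2$. If $h\ge0$, one can take $A_\rho=0$ for all non-integer $\rho$.
\end{theorem}

\begin{proof}
Write $M_nf=\frac1n\sum_{i\le n}f(X_i)$. We use the following tensorization principle. If $P,Q$ are bounded linear maps from $L^p(\mu)$ into $L^p$ spaces and $\|Pf\|_p\le\|Qf\|_p$ for all $f$, then
\[\|P^{\otimes m}h\|_p\le\|Q^{\otimes m}h\|_p.\]
To see this, replace one factor at a time, with the other variables frozen, and apply Fubini's theorem. If $P,Q$ preserve positivity and $h\ge0$, the hypothesis is needed only for $f\ge0$.

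\emph{Step 1: $\|U_n\|_p\asymp\|M_n^{\otimes m}h\|_p$, with constants depending only on $m$.}
Let $k=\lfloor n/m\rfloor$, and realize $M_k^{\otimes m}h$ on $m$ disjoint blocks of $[n]$. Its average over all permutations of the sample is $U_n$. Thus $\|U_n\|_p\le\|M_k^{\otimes m}h\|_p$, as in \cite[Lemma 2.3]{RS}. By Jensen's inequality,
\[\|M_kf\|_p\le|\E f|+\tfrac nk\|M_n(f-\E f)\|_p\le(1+4m)\|M_nf\|_p,\]
so tensorization lets us replace $k$ by $n$. In the other direction, $n^mM_n^{\otimes m}h$ has the law of $D_{[m]}$ in \eqref{eq:blocks}, and $\|D_{[m]}\|_p\le2^m\binom{mn}m\|U_n\|_p$.

\emph{Step 2: one variable.}
Let $f$ be non-negative and $q=1$, or let $f$ be centered and $q=2$. For $n\ge p$, Lata{\l}a's formula \cite[Corollaries 1 and 2]{Lat} gives, with universal constants,
\[n\|M_nf\|_p\asymp\Delta_n:=\sup_{q\le s\le p}\frac ps\Big(\frac np\Big)^{1/s}\|f\|_s .\]
(The centered case follows from the symmetric case by symmetrization.) Put $\ell=2+\log(n/n_0)$, so that $2\le\ell\le p$. Let $\Delta_n^0$ be the term with $s=q$. We claim that
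\begin{equation}\label{eq:delta}
\max(\Delta_n^0,\Delta_{n_0})\le\Delta_n\le\Delta_n^0+e\ell\Delta_{n_0}.
\end{equation}
The first inequality is clear. For $s\ge\ell$ we have $(n/n_0)^{1/s}\le e$, so the term with index $s$ is at most $e\Delta_{n_0}$. For $q\le s\le\ell$, note that $(n/p)^{1/s}\|f\|_s$ is the $L^s$ norm of $f$ for the measure $(n/p)\mu$. It is therefore at most the larger of its values at $q$ and at $\ell$. This proves \eqref{eq:delta}.

Let $\Gamma$ be an isonormal Gaussian process on $L^2(\mu)$, and define
\[\Pi_0f=\E f,\qquad\Pi_1f=n_0^{-1/2}\,\Gamma(f-\E f),\qquad\Pi_2f=M_{n_0}f.\]
We have $\|\Pi_1f\|_p\asymp\sqrt{p/n_0}\,\|f-\E f\|_2$ and $\|M_nf\|_p\asymp|\E f|+\|M_n(f-\E f)\|_p$. With $\lambda=n_0/n$, inequality \eqref{eq:delta} for $q=2$ thus gives, for every $f\in L^p$,
\begin{equation}\label{eq:onevar}
c\sum_{j=0}^2\lambda^{j/2}\|\Pi_jf\|_p\le\|M_nf\|_p\le C\ell\sum_{j=0}^2\lambda^{j/2}\|\Pi_jf\|_p .
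\end{equation}
For $f\ge0$, the case $q=1$ gives \eqref{eq:onevar} without the term $j=1$.

\emph{Step 3: tensorization.}
View $\Pi_0\oplus\lambda^{1/2}\Pi_1\oplus\lambda\Pi_2$ as one map into the $L^p$ space of a disjoint union, and tensorize both sides of \eqref{eq:onevar}. Together with Step 1, this gives \eqref{eq:moments} with
\[A_\rho=c_m\max_{j_1+\dots+j_m=2\rho}\|\Pi_{j_1}\otimes\dots\otimes\Pi_{j_m}h\|_p\]
for a small $c_m>0$. These numbers do not depend on $n$, and the bounds on $A_0$ and $A_{1/2}$ follow from the formula. For $h\ge0$, use only the positive maps $\Pi_0$ and $\Pi_2$.
\end{proof}

\begin{remark}[Three roles for an argument of the kernel]
An argument of $h$ can be averaged, can fluctuate in a Gaussian way, or can be occupied by an exceptional sample. These roles correspond to $\Pi_0,\Pi_1,\Pi_2$, and they contribute $0$, $\frac12$ and $1$ to the exponent $\rho$.
\end{remark}

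\subsection{Limits of the moments}\label{sec:profiles}

Theorem \ref{thm:moments} loses constants and logarithms, so it cannot by itself give regular variation. The missing information is that $\E S([n])^p$ is a polynomial in $n$ of degree at most $mp$. The following definition records the consequences of both facts. From now on,
\[
\cH=\begin{cases}\{1,2,\dots,m\}&\text{if $h$ is bounded below,}\\
\{1,\frac32,2,\dots,m\}&\text{otherwise,}\end{cases}
\]
and $C_0$ is a sufficiently large constant depending only on $m$.

\begin{defn}\label{def:adm}
A non-increasing function $F:\R\to\R$ is \emph{admissible} if it has the following two properties.
\begin{enumerate}
\item[(A1)] There is a convex function $K$, with slopes in $[-m,0]$, such that for all $s$,
\[|F(s)-K(s)|^2\le C_0\int e^{-|s-u|/2}K''(du).\]
\item[(A2)] For each $s_0$ there is a function $T(s)=\max_{\rho\in\cH}(\alpha_\rho-\rho s)$, with $\alpha_\rho\in[-\infty,\infty)$, such that for all $s\ge s_0$,
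\[T(s)\le F(s)\le T(s)+C_0+m\log(2+s-s_0).\]
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:limit}
Let $h$ be centered, with all moments finite. Let $\sigma_k\to\infty$, and let $p_k\to\infty$ be even integers with $p_ke^{-\sigma_k}\to0$. Put $n_k(s)=\lceil e^{\sigma_k+s}\rceil$. If
\[F_k(s):=\log\|U_{n_k(s)}\|_{p_k}\longrightarrow F(s)\in\R\qquad\text{for every }s\in\R,\]
then $F$ is admissible.
\end{lemma}

Let $G$ be a monotone function on a right half-line, with $G(s+1)-G(s)$ bounded. A \emph{window} of $G$ is a pointwise limit on $\R$ of $G(\sigma_k+\cdot)-G(\sigma_k)$, where $\sigma_k\to\infty$. By Helly's theorem, every sequence $\sigma_k\to\infty$ has a subsequence that produces a window.

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item[(a)] Admissibility is preserved by adding constants and by finite pointwise limits.
\item[(b)] If $F$ is admissible, there are $\rho_0\le\rho_\infty$ in $\cH$ such that $F(s)+\rho_0s$ has a finite limit as $s\to+\infty$, and $F(s+u)-F(s)\to-\rho_\infty u$ for each $u$ as $s\to-\infty$. If $\rho_0=\rho_\infty$, then $F$ is affine.
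\item[(c)] If every window of $G$ is admissible, there is $\rho\in\cH$ such that $G(s+u)-G(s)\to-\rho u$ for each $u$ as $s\to+\infty$.
\end{enumerate}
\end{lemma}

The two lemmas are proved in Sections \ref{pf:limit} and \ref{pf:adm}.

\subsection{Large deviation principle}\label{sec:ldp}

\begin{assumption}\label{ass:ldp}
The sequence $b_n>0$ is non-decreasing, $b_n\to\infty$ and $b_n/n\to0$. There are $\theta\in\R$ and a non-decreasing function $R:(0,\infty)\to(0,\infty)$ such that \eqref{eq:ldp} holds at every continuity point of $R$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:ldp} hold. If $R$ is bounded, then $R$ is constant and $b_n$ is slowly varying. If $R$ is unbounded, then $h$ has all moments, $\theta=\E h$, and there are $a\in(0,1]$, $c>0$ and $\rho_0\le\rho_\infty$ in $\cH$ such that:
\begin{enumerate}
\item $b_{\lceil\lambda n\rceil}/b_n\to\lambda^a$ as $n\to\infty$, for every $\lambda>0$;
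\item $R(t)\sim ct^{a/\rho_0}$ as $t\to0$;
\item $R(\lambda t)/R(t)\to\lambda^{a/\rho_\infty}$ as $t\to\infty$, for every $\lambda>0$;
\item if $\rho_0=\rho_\infty$, then $R(t)=ct^{a/\rho_0}$ for all $t>0$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:main}.

\begin{remark}[Upper tails]
If $h$ is integrable and bounded below, truncation and \eqref{eq:hoeffding} show that $\bP(U_n<\E h-t)$ is exponentially small in $n$. For such kernels, the theorem is therefore also a statement about $\bP(U_n>\E h+t)$. This applies to the four families of kernels for which \cite{Bak} verifies its sharpness condition.
\end{remark}

\subsection{Discussion on the sharpness of Theorem \ref{thm:main}}\label{sec:converse}

For $a<1$, there is no further restriction on the speed or on the two exponents.

\begin{theorem}\label{thm:converse}
Let $b_n$ be regularly varying with index $a\in(0,1)$. Let $\mathcal A$ be a non-empty subset of $\{1,\frac32,\dots,m\}$, and let $c_\rho>0$ for $\rho\in\mathcal A$. Then there are a law $\mu$ and a centered kernel of order $m$ for which \eqref{eq:ldp} holds with $\theta=0$ and
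\[R(t)=\min_{\rho\in\mathcal A}c_\rho t^{a/\rho}.\]
In particular, $\rho_0=\min\mathcal A$ and $\rho_\infty=\max\mathcal A$. If $\mathcal A$ consists of integers, the kernel can be chosen bounded below.
\end{theorem}

The construction is in Section \ref{pf:converse}. The exponent $j$ comes from the minimum of $j$ heavy-tailed variables, which is large only when all of them are. The exponent $j+\frac12$ comes from multiplying this minimum by a bounded centered function of one more sample.

\section{Future works}

Our theorems determine the possible speeds with $0<a<1$ and the exponents of $R$ at both ends. They do not describe all the shapes that $R$ can take in between when $\rho_0<\rho_\infty$. Nor do they say which slowly varying factors can appear at infinity, although they rule out any non-trivial such factor at zero.

The converse leaves out the boundary speeds, namely the slowly varying ones and those of index $1$. For these, we expect conditions beyond regular variation.

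For kernels unbounded in both directions we have treated only two-sided deviations. One tail may then be much lighter than the other, and even moments do not detect it. We leave open which exponents the lighter tail can have.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:limit}}\label{pf:limit}

\begin{proof}
Each $F_k$ is non-increasing, and hence so is $F$.

\emph{Property (A2).}
Apply Theorem \ref{thm:moments} with $p=p_k$ and $n_0=n_k(s_0)$. For fixed $s\ge s_0$, it covers $n=n_k(s)$ once $k$ is large. We have $A_0=0$, $A_{1/2}\to0$ and $A_\rho\le e^{F_k(s_0)}$. Pass to a subsequence along which every $A_\rho$ converges. Taking logarithms in the limit of \eqref{eq:moments} gives (A2) with the set $\{1,\frac32,\dots,m\}$.

If $h$ is bounded below, choose $L_k\to\infty$ with $L_k^2p_ke^{-\sigma_k}\to0$, and put $g_k=(h-L_k)_+$. The kernel $h-g_k$ is $O(L_k)$ and has mean $-\E g_k$. By \eqref{eq:hoeffding}, for $n=n_k(s)$,
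\[\|U_n(h)-U_n(g_k)\|_{p_k}\le\E g_k+CL_k\sqrt{p_k/n}\longrightarrow0.\]
Thus $\|U_{n_k(s)}(g_k)\|_{p_k}\to e^{F(s)}$. Repeat the argument with the non-negative kernels $g_k$. Now only integers $\rho$ occur, and $A_0\le\E g_k\to0$.

\emph{Property (A1).}
Expand $S([n])^{p_k}$, and group the $p_k$-tuples of $m$-sets according to their union. This gives
\[\E S([n])^{p_k}=\sum_{v\le mp_k}c_v\binom nv=\gamma\prod_i(n-z_i).\]
Here $\gamma\ne0$, there are at most $mp_k$ complex roots $z_i$, and these numbers depend on $k$ but not on $n$. Define
\[K_k(s)=\frac1{p_k}\Big(\log|\gamma|+\sum_i\max(\sigma_k+s,\log|z_i|)\Big)-m(\sigma_k+s)+\log m!\,.\]
This function is convex, with slopes in $[-m,0]$. The measure $K_k''$ puts mass $1/p_k$ at $u_i=\log|z_i|-\sigma_k$ for each non-zero root.

Fix a compact interval $I$. For $s\in I$, write $n=n_k(s)=e^{\sigma_k+s'}$, so that $0\le s'-s\le\eta_k:=C_Ie^{-\sigma_k}$. Since $p_k$ is even, uniformly on $I$,
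\[F_k(s)-K_k(s)=\frac1{p_k}\sum_{z_i\ne0}\log\frac{|n-z_i|}{\max(n,|z_i|)}+o(1).\]
The $i$th fraction lies between $1-e^{-|s'-u_i|}$ and $1+e^{-|s'-u_i|}$. Let $Z_k$ be the set of points within $2\eta_k$ of some $u_i$. Its Lebesgue measure is at most $4mp_k\eta_k$, which tends to zero. Outside $Z_k$ we have $|s'-u_i|\ge|s-u_i|/2$. Hence, on $I\setminus Z_k$,
\[|F_k(s)-K_k(s)|\le\int\psi(s-u)K_k''(du)+o(1),\qquad\psi(x)=-\log(1-e^{-|x|/2}).\]
The singularity of $\psi$ is integrable, and $\int_{x-1}^{x+1}\psi\le Ce^{-|x|/2}$. For each fixed $s$ we obtain
\begin{equation}\label{eq:L1}
\int_{[s-1,s+1]\setminus Z_k}|F_k-K_k|\le C\int e^{-|s-u|/2}K_k''(du)+o(1).
\end{equation}

The right side is bounded, the $F_k$ are locally uniformly bounded, and the $K_k$ are $m$-Lipschitz. So a subsequence of $K_k$ converges locally uniformly to a convex function $K$. The measures $K_k''$ have mass at most $m$ and converge vaguely to $K''$. Put $w(s)=\int e^{-|s-u|/2}K''(du)\le m$. Fatou's lemma and \eqref{eq:L1} give $\int_{s-1}^{s+1}|F-K|\le Cw(s)$.

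Finally, $F(s)$ lies between the averages of $F$ over $[s,s+\eta]$ and over $[s-\eta,s]$. Hence
\[|F(s)-K(s)|\le m\eta+Cw(s)/\eta,\qquad0<\eta\le1.\]
Take $\eta=\sqrt{w(s)/m}$, or let $\eta\to0$ if $w(s)=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:adm}}\label{pf:adm}

\begin{proof}
(a) The claim about constants is clear. Let admissible functions $F_k$ converge pointwise to a finite $F$. By (A1), $|F_k-K_k|\le\sqrt{mC_0}$. Along a subsequence, $K_k$ therefore converges locally uniformly and $K_k''$ vaguely, so (A1) passes to the limit. For fixed $s_0$, the coefficients in (A2) are at most $F_k(s_0)+\rho s_0$. Along a subsequence they converge in $[-\infty,\infty)$, so (A2) also passes to the limit.

For (b) and (c), we use the mean slopes
\[d_j(F)=\frac{F(jL)-F((j+1)L)}L,\qquad j\in\mathbb Z,\ L>0.\]
There are numbers $\epsilon_L$, tending to zero as $L\to\infty$, such that every admissible $F$ satisfies:
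\begin{enumerate}
\item[(S1)] $d_{j'}\le d_j+\epsilon_L$ whenever $j<j'\le j+2m$;
\item[(S2)] among any $2m$ consecutive indices, some $j$ has $\operatorname{dist}(d_j,\cH)\le\epsilon_L$.
\end{enumerate}
Indeed, (S1) holds because $F$ is within $\sqrt{mC_0}$ of a convex function. For (S2), apply (A2) at the left end of the $2m$ intervals. The function $T$ has fewer than $2m$ corners, so it is affine on one of them. For that interval, $\operatorname{dist}(d_j,\cH)\le(C_0+m\log(2+2mL))/L$.

(b) Since $K''$ is a finite measure, (A1) gives $F-K\to0$ at both ends. Put $\rho_0=-K'(+\infty)$ and $\rho_\infty=-K'(-\infty)$. Then $\rho_0\le\rho_\infty$, and the limit at $-\infty$ follows. In particular $d_j\to\rho_\infty$ as $j\to-\infty$, for every $L$. So (S2) gives $\rho_\infty\in\cH$.

Apply (A2) with $s_0=0$. For large $s$ we have $T(s)=\alpha-\rho s$, with $\alpha$ finite and $\rho\in\cH$. Comparing growth rates gives $\rho=\rho_0$. Thus the non-increasing function $K(s)+\rho_0s$ is bounded below, and it converges. If $\rho_0=\rho_\infty$, then $K''=0$, and (A1) gives $F=K$.

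(c) Fix $L$ with $\epsilon_L<\frac1{20}$. For all large indices, the numbers $d_j(G)$ satisfy (S1) and (S2) with $\frac1{10}$ in place of $\epsilon_L$. Otherwise a window of $G$, taken along multiples of $L$, would violate (S1) or (S2).

Call $j$ marked if $d_j(G)$ is within $\frac1{10}$ of some $\rho(j)\in\cH$. Large consecutive marked indices $j<j'$ satisfy $j'\le j+2m$, and hence $\rho(j')\le\rho(j)+\frac3{10}$. Distinct points of $\cH$ are at least $\frac12$ apart, so $\rho(j')\le\rho(j)$. Therefore $\rho(j)$ is eventually equal to a constant $\rho$. Applying (S1) between consecutive marked indices gives $|d_j(G)-\rho|\le\frac15$ for all large $j$.

Every window $F$ thus satisfies $|F(s)+\rho s|\le|s|/5+O(1)$. Its two exponents from (b) lie in $\cH$, so both equal $\rho$, and $F(s)=-\rho s$. As this is the only window, (c) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

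We pass from tails to moments and back through the function
\begin{equation}\label{eq:phi}
\phi(y)=\sup_{t>0}\{\log t-e^{-y}R(t)\}.
\end{equation}
The next lemma provides the way back.

\begin{lemma}\label{lem:tauber}
Let $R$ be non-decreasing, let $\phi$ be finite, and let $\nu>0$. Suppose a real sequence $z_k$ satisfies $\phi(z_k+y)-\phi(z_k)\to y/\nu$ for every $y$. Then, for every $t>0$,
\[R_k(t):=e^{-z_k}R(te^{\phi(z_k)})\longrightarrow\frac{t^\nu}{e\nu}.\]
\end{lemma}

\begin{proof}
We have $\sup_t\{\log t-e^{-y}R_k(t)\}=\phi(z_k+y)-\phi(z_k)$. Fix $y$, and choose $t_k$ with $\log t_k-e^{-y}R_k(t_k)\to y/\nu$. Using $t_k$ in the supremum for another value $y'$ gives
\[(e^{-y}-e^{-y'})R_k(t_k)\le(y'-y)/\nu+o(1).\]
Letting $y'$ approach $y$ from both sides shows that $R_k(t_k)\to e^y/\nu$. Hence $t_k\to t:=e^{(y+1)/\nu}$ and $R_k(t_k)\to t^\nu/(e\nu)$. Every $t>0$ arises in this way. Since the $R_k$ are monotone and the limit is continuous, the lemma follows.
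\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $h$ by $h-\theta$, we may assume $\theta=0$.

\emph{Step 1: growth of the speed.}
In this step, $t,t',\tau$ are continuity points of $R$. Since $b_n$ is non-decreasing, $-\log\pi_n(t)\sim b_nR(t)$. For an integer $L\ge1$, Lemma \ref{lem:tails}(a) gives
\begin{equation}\label{eq:up}
\limsup_n\frac{b_{Ln}}{b_n}\le\frac{R(t')}{R(t)}\qquad\text{whenever }t'\ge C_1L^mt.
\end{equation}
Next, given any $t'$ and $\tau$, choose $t\le t'/C_1$, and then $r$ with $rR(t)\ge R(\tau)$. Lemma \ref{lem:tails}(b) gives
\begin{equation}\label{eq:down}
\liminf_n\frac{b_{Ln}}{b_n}\ge\frac{R(\tau)}{R(t')}\qquad\text{for all large }L.
\end{equation}
If $R$ is bounded, let $t\to\infty$ in \eqref{eq:up}. We get $b_{Ln}/b_n\to1$ for each $L$, so $b_n$ is slowly varying. Then \eqref{eq:down} gives $R(\tau)\le R(t')$ for all $t',\tau$, so $R$ is constant.

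From now on $R$ is unbounded. By \eqref{eq:up} and \eqref{eq:down}, there is $L$ with $2\le b_{Ln}/b_n\le C$ for large $n$. Put $\beta(s)=\log b_{\lceil e^s\rceil}$. It follows that, for some $D,\delta>0$,
\begin{equation}\label{eq:growth}
1\le\beta(s+D)-\beta(s)\le C\quad\text{for large }s,
\qquad b_N\ge c(N/n)^\delta b_n\quad\text{for }N\ge n.
\end{equation}

\emph{Step 2: moments.}
For a fixed continuity point $\tau$, we have $\pi_N(\tau)\le Ce^{-cb_N}$ for all $N\ge m$. Apply Lemma \ref{lem:tails}(a) at level $\tau$, with $N=\lfloor n(t/(C_1\tau))^{1/m}\rfloor$. By \eqref{eq:growth},
\begin{equation}\label{eq:uniform}
\bP(|U_n|>t)\le C\exp(-ct^{\delta/m}b_n)\qquad\text{for all }n\ge m,\ t\ge C_1\tau.
\end{equation}
The case $n=m$ shows that $h$ has all moments. Since $U_n\to0$ in probability, the law of large numbers gives $\E h=0$. Also $R(t)\ge ct^{\delta/m}$ for large $t$, so $\phi$ is finite. It is non-decreasing, and it is convex as a function of $e^{-y}$, hence continuous. We claim that
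\begin{equation}\label{eq:varadhan}
\log\|U_n\|_p\to\phi(y)\qquad\text{whenever }n\to\infty\text{ and }p/b_n\to e^y.
\end{equation}

The lower bound follows from $\|U_n\|_p\ge t\,\bP(|U_n|>t)^{1/p}$. Here we use that the supremum in \eqref{eq:phi} may be restricted to continuity points, by approximation from the left. For the upper bound, take continuity points $t_0<\dots<t_J$ with $t_{i+1}\le e^\epsilon t_i$ and $t_0\le e^{\phi(y)}$. Then
\[\E|U_n|^p\le t_0^p+\sum_{i<J}t_{i+1}^p\,\bP(|U_n|>t_i)+\sum_{i\ge0}(2^{i+1}t_J)^p\,\bP(|U_n|>2^it_J).\]
Each term of the finite sum is at most $e^{p(\phi(y)+\epsilon+o(1))}$. If $t_J$ is large, \eqref{eq:uniform} bounds the last sum by $e^{p\phi(y)}$ for large $n$. This proves \eqref{eq:varadhan}.

Let $W$ be a window of $\beta$, obtained along $\sigma_k$. For $y\in\R$, take even integers $p_k\sim e^{y+\beta(\sigma_k)}$. Then $p_ke^{-\sigma_k}\to0$, because $b_n=o(n)$. Moreover $p_k/b_{n_k(s)}\to e^{y-W(s)}$. By \eqref{eq:varadhan} and Lemma \ref{lem:limit},
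\begin{equation}\label{eq:Fy}
F_y(s):=\phi(y-W(s))\quad\text{is admissible for every $y$ and every window $W$.}
\end{equation}

\emph{Step 3: $\phi$ has a slope at $-\infty$.}
Fix one window $W$. By \eqref{eq:growth}, $1\le W(s+D)-W(s)\le C$ for all $s\in\R$. Each $F_y$ therefore lies between two translates of $F_0$. So all the $F_y$ have the same exponent $\rho$ at $+\infty$ in Lemma \ref{lem:adm}(b), and
\[g_s(y):=\phi(y-W(s))+\rho s\longrightarrow g(y)\in\R\qquad\text{as }s\to\infty.\]
These functions are convex in $e^{-y}$. Thus the convergence is locally uniform and $g$ is continuous.

Fix $u>0$, and let $d\ge0$ be a limit point of $W(s+u)-W(s)$ as $s\to\infty$. The identity
\[g_{s+u}(y)=g_s\big(y-W(s+u)+W(s)\big)+\rho u\]
gives $g(y)=g(y-d)+\rho u$ for all $y$. Hence $d>0$, and $g(y)-\omega y$ has period $d$, where $\omega=\rho u/d$. As $\omega=\lim_{y\to\infty}g(y)/y$, this number does not depend on $u$. So $g(y)-\omega y$ has period $\rho u/\omega$ for every $u>0$, and it is constant.

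As $z\to-\infty$, we can write $z=y_0-W(s)$ with $|y_0|\le C$ and $s\to\infty$. Therefore
\begin{equation}\label{eq:slope}
\phi(z+y)-\phi(z)=g_s(y_0+y)-g_s(y_0)\longrightarrow\omega y\qquad\text{as }z\to-\infty.
\end{equation}
This conclusion concerns $\phi$ alone, so $\omega>0$ does not depend on the window.

\emph{Step 4: the speed.}
Let $W$ be any window of $\beta$. By \eqref{eq:slope}, $F_y-\phi(y)\to-\omega W$ pointwise as $y\to-\infty$. By Lemma \ref{lem:adm}(a), every window of $-\omega\beta$ is thus admissible. Lemma \ref{lem:adm}(c) gives $a>0$ such that $\beta(s+u)-\beta(s)\to au$ for all $u$. This is statement 1, and $a\le1$ because $b_n=o(n)$.

\emph{Step 5: the rate function.}
Now $W(s)=as$, so \eqref{eq:Fy} shows that $\phi(-as)$ is admissible. Let $\rho_0\le\rho_\infty$ be its exponents, and put $\nu_0=a/\rho_0$ and $\nu_\infty=a/\rho_\infty$. By Lemma \ref{lem:adm}(b), $\phi(z)-z/\nu_0$ has a finite limit as $z\to-\infty$, and $\phi(z+y)-\phi(z)\to y/\nu_\infty$ as $z\to+\infty$. In particular, $\tau=e^{\phi(z)}$ runs through all of $(0,\infty)$.

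As $z\to-\infty$, Lemma \ref{lem:tauber} gives $R(\tau)\sim e^z/(e\nu_0)\sim c\tau^{\nu_0}$. As $z\to+\infty$, it gives $R(\lambda\tau)/R(\tau)\to\lambda^{\nu_\infty}$. These are statements 2 and 3. If $\rho_0=\rho_\infty$, then $\phi$ is affine, and Lemma \ref{lem:tauber} with $z_k=0$ gives statement 4.
\end{proof}

\begin{remark}[Bounds up to constants]
The restriction on $\rho$ in \eqref{eq:power} does not need the limit to exist. Let $b_n=n^a$ with $0<a<1$, and let $\rho>0$. Suppose that for all $t>0$ the lower and upper limits in \eqref{eq:ldp} lie between $ct^{a/\rho}$ and $Ct^{a/\rho}$. Then \eqref{eq:uniform} still holds, and the proof of \eqref{eq:varadhan} places all limit points within a constant of $\rho y/a$. Helly's theorem and Lemma \ref{lem:limit} give an admissible $F$ with $F(s)=-\rho s+O(1)$. Hence $\rho\in\cH$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:converse}}\label{pf:converse}

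We use asymptotic inversion, uniform convergence and Potter's bounds for regularly varying functions \cite[Section 1.5]{BGT}. We also use the contraction principle and exponential equivalence \cite[Section 4.2]{DZ}. Every large deviation principle (LDP) below has speed $b_n$.

\begin{proof}
Fix $\rho=j+l/2$, with an integer $j\ge1$ and $l\in\{0,1\}$. Put
\[w_n=(n/b_n)^{l/2},\qquad\alpha=\frac\rho a-\frac l2>j,\qquad\kappa=\max_{r\ge j}\binom rjr^{-\alpha}.\]
The sequence $w_n\binom nj$ is regularly varying with index $a\alpha$. So there is a continuous non-decreasing function $Q$, regularly varying with index $\alpha$, such that $Q(b_n)\sim w_n\binom nj$ and $Q=0$ on $[0,\log2]$.

Let $X_i=(E_i,\varepsilon_i)$, where $E_i$ is standard exponential and $\varepsilon_i$ is an independent uniform sign. Put $\xi_i=Q(E_i)$ and $\zeta_i=\varepsilon_i\one(E_i\le\log2)$, so that $\xi_i\zeta_i=0$. Let $V_n$ be the U-statistic with kernel $\min(\xi_1,\dots,\xi_j)$, and let $\vartheta$ be its mean.

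\emph{Step 1: $(V_n-\vartheta)/w_n$ satisfies the LDP with rate $(z/\kappa)^{1/\alpha}$ for $z\ge0$, and $+\infty$ for $z<0$.}

Let $M=Q(\log^2n)=n^{o(1)}$. Split the kernel as $\min_i(\xi_i\wedge M)+\min_i(\xi_i-M)_+$. The mean of the first part tends to $\vartheta$. By \eqref{eq:hoeffding}, its U-statistic has any fixed deviation with probability at most $\exp(-n^{1-o(1)})$, which is negligible because $a<1$. It remains to treat
\[Y_n=\frac1{w_n\binom nj}\sum_{i\ge j}\binom{i-1}{j-1}\big(Q(E_{(i)})-M\big)_+,\qquad E_{(1)}\ge\dots\ge E_{(n)}.\]

Let $x>0$, and let $r$ attain the maximum defining $\kappa$. The event that $E_1,\dots,E_r$ all exceed $xb_n/r$ has probability $e^{-xb_n}$. On this event, $Y_n\ge\kappa x^\alpha-o(1)$.

For the opposite bound, put $v_i=E_{(i)}\one(E_{(i)}>\log^2n)/b_n$. For $0<\lambda<1$,
\[\E\exp\Big(\lambda b_n\sum_iv_i\Big)\le\Big(1+\frac{e^{-(1-\lambda)\log^2n}}{1-\lambda}\Big)^n\longrightarrow1.\]
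Hence $\sum_iv_i\le x$ outside an event of probability at most $e^{-(x-o(1))b_n}$. In that case $v_i\le x/i$. Fix $\alpha'\in(j,\alpha)$. Potter's bound gives $Q(v_ib_n)/Q(b_n)\le C_x\,i^{-\alpha'}$, which is summable against $\binom{i-1}{j-1}$. Since $Q(vb_n)/Q(b_n)\to v^\alpha$ uniformly on $[0,x]$, we get, uniformly over such sequences,
\[Y_n\le\sum_i\binom{i-1}{j-1}v_i^\alpha+o(1).\]
The sum is convex in $v$. A non-increasing, non-negative sequence with sum at most $x$ is a convex combination of $0$ and the sequences $(x/r)\one_{[r]}$, $r\ge1$. At these sequences the sum equals $\binom rj(x/r)^\alpha\le\kappa x^\alpha$. So $Y_n\le\kappa x^\alpha+o(1)$.

We have shown that $-b_n^{-1}\log\bP(Y_n>z)\to(z/\kappa)^{1/\alpha}$ for $z>0$. This limit is continuous, strictly increasing and unbounded, and $Y_n\ge0$. The LDP follows.

\emph{Step 2: one exponent.}
If $l=0$, then $1/\alpha=a/\rho$. The kernel $\min(\xi_1,\dots,\xi_j)-\vartheta$ is bounded below and has the required exponent.

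If $l=1$, take the centered kernel $\sum_{i\le j+1}\zeta_i\min_{i'\ne i}\xi_{i'}$, of order $j+1$. Since $\xi_i\zeta_i=0$, its U-statistic is exactly
\[\frac{j+1}{n-j}\,V_n\sum_{i\le n}\zeta_i=\frac{(j+1)n}{n-j}\cdot\frac{V_n}{w_n}\cdot\frac{\sum_{i\le n}\zeta_i}{\sqrt{nb_n}}.\]
Here $\vartheta/w_n\to0$, so Step 1 applies to $V_n/w_n$. Given the $E_i$, the last sum consists of $N$ independent signs. Moreover $|N/n-\frac12|\le(b_n/n)^{1/4}$ outside an event of probability at most $2e^{-2\sqrt{nb_n}}$, which is negligible. By moderate deviations for sums of signs \cite[Theorem 3.7.1]{DZ}, the last factor has conditional rate $v^2$, uniformly over these $N$. The last two factors thus satisfy a joint LDP with good rate $(z/\kappa)^{1/\alpha}+v^2$, $z\ge0$. By contraction and homogeneity, the U-statistic has rate
\[\inf\big\{(z/\kappa)^{1/\alpha}+v^2:\ z\ge0,\ (j+1)zv=t\big\}=c|t|^{1/(\alpha+1/2)}=c|t|^{a/\rho}.\]

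In both cases, multiplying the kernel by a positive number makes the constant equal to $c_\rho$. Averaging it over the subsets of $m$ arguments raises its order to $m$ without changing the U-statistic.

\emph{Step 3: several exponents.}
Give each sample one independent coordinate for every $\rho\in\mathcal A$, and add the corresponding kernels. By contraction, the rate of $\{|U_n|>t\}$ is the infimum of $\sum_\rho c_\rho|t_\rho|^{a/\rho}$ over $|\sum_\rho t_\rho|\ge t$, where $t_\rho\ge0$ for integer $\rho$. Since $a/\rho<1$,
\[\sum_\rho c_\rho|t_\rho|^{a/\rho}\ge\sum_\rho\min\Big(1,\frac{|t_\rho|}t\Big)c_\rho t^{a/\rho}\ge\min_\rho c_\rho t^{a/\rho}.\]
Equality holds when a minimizing $\rho$ has $t_\rho=t$ and the others vanish. This value is continuous in $t$, so the upper and lower bounds of the LDP agree. If all $\rho\in\mathcal A$ are integers, the sum of the kernels is bounded below.
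\end{proof}

\end{document}
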